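# Implicit Regularization of Decentralized Gradient Descent for Sparse Regression on Every Connected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of agents estimates a sparse vector by running decentralized gradient descent (DGD) on an over-parameterized least squares loss with no penalty. Wu and Sun showed that early stopping makes this method statistically optimal if the network is very well connected and the design has the restricted isometry property (RIP). We remove the connectivity requirement. On every connected network, with one communication round per iteration, each agent attains the centralized coordinatewise error bounds. The step size is explicit and has no factor of the ambient dimension. We then replace RIP by a restricted eigenvalue condition on the pooled design, again on every connected network. For Gaussian data this lowers the total sample size from order $s^2\log d$ to order $s\log d$, allows correlated features, and permits one sample per agent. Finally, we compute the bias of DGD to first order. The formula shows that the trade-off between step size, mixing and accuracy in the coordinatewise theorem cannot be improved in general.

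## 1 Introduction

Gradient methods started near the origin often find simple solutions of over-parameterized problems. Sparse regression is a standard model of this effect: after a quadratic change of variables, early-stopped gradient descent is minimax optimal without a penalty [15, 22]. When the data are spread over a network, each agent follows its own gradient, and it is less clear when the effect survives.

Suppose that agent $i\in[m]$ holds $X_i\in\mathbb R^{n\times d}$ and

$$y_i=X_iw^\star+\xi_i, \tag{1}$$

where $w^\star$ has $s\ge1$ nonzero entries. Let $X$ and $\xi$ stack the local designs and noises, and let $N=mn$. The agents run DGD on

$$F(u,v)=\frac1m\sum_{i=1}^m\frac1n\|X_i(u\odot u-v\odot v)-y_i\|^2. \tag{2}$$

Wu and Sun [19, Theorem 1] bound the error of the network average under two structural conditions. The global RIP constant must satisfy $\delta\lesssim1/\sqrt s$. The contraction factor $\rho$ of the mixing matrix must satisfy

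$$\rho^{1/4}\lesssim\min\left\{\frac1{1+\sqrt s\,\delta_{\max}},\ \frac{\delta}{\delta_{\max}},\ \frac{\|X^T\xi/N\|_\infty}{\max_i\|X_i^T\xi_i/n\|_\infty}\right\}, \tag{3}$$

where $\delta_{\max}$ is the local RIP constant. Their corollary for sub-Gaussian data asks for $N\gtrsim s^2\log(\mathrm ed/s)$ and $\rho\lesssim m^{-4}$. A single missing edge forces $\rho\ge1/m$, so for large $m$ this means a complete graph or several communication rounds per iteration. Wu and Sun read their experiments as a phase transition in connectivity, and they leave the restricted eigenvalue condition as an open problem.

We address both points for the same algorithm.

- **Arbitrary networks.** Theorem 1 drops (3) and bounds the error of every agent. Once the step size is adapted to the network, the attainable rate has no phase transition in $\rho$.
- **Restricted eigenvalues.** Theorem 2 drops both (3) and RIP. It gives the LASSO rates for the local iterates in $\ell_2$, in $\ell_1$ and in prediction.
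- **Sharpness.** Proposition 1 identifies the leading bias on any network. It shows that the accuracy-dependent restriction on the step size in Theorem 1 is necessary.
- **Technical analysis.** We track the ratio of each local parameter to its network mean. This ratio obeys an exact linear recursion whose forcing has mean zero. It is therefore controlled by the sum of all powers of the centered mixing matrix, and no single round needs to contract strongly.

## 2 Related works

- **Implicit regularization for sparse regression.** Fast rates for centralized gradient descent under RIP are due to Vaškevičius, Kanade and Rebeschini [15] and to Zhao, Yang and He [22]. The link with mirror descent is used in [16, 18], and [2] relates the trajectory to the LASSO path. Dual certificates are a classical tool in iterative regularization [3, 9, 10]. The proof of Theorem 2 uses that idea with a certificate that moves to absorb noise and network drift. It also uses the last-iterate argument of Shamir and Zhang [14].

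- **Decentralized sparse regression with explicit regularization.** Ji et al. [4] reach the centralized rate on every connected graph, with an iteration count linear in $d$. The methods in [5, 7, 8] are much faster, but they need a connectivity condition or repeated mixing. The same holds for recent work on sparse quantile regression [20]. All of these use an $\ell_1$ penalty, a projection or thresholding.

- **Implicit regularization of decentralized optimization.** Richards and Rebeschini [13] treat convex losses. The closest work is [19]. We take from it the idea of measuring the consensus error of a coordinate against the size of that coordinate. A bias proportional to the step size is well known for strongly convex objectives [17, 21], and Proposition 1 is an analogue for (2).

## 3 Preliminaries

### 3.1 Notations

Let $S$ be the support of $w^\star$. Let $w^\star_{\max}$ and $w^\star_{\min}$ be the largest and smallest values of $|w_j^\star|$ on $S$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\|\cdot\|$ is the Euclidean norm. Put

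$$\Sigma_i=\frac{X_i^TX_i}n,\quad \Sigma=\frac{X^TX}N,\quad b_i=\frac{X_i^T\xi_i}n,\quad b=\frac{X^T\xi}N,\quad \nu=\max_i\|b_i\|_\infty .$$

A bar denotes an average over agents. The letters $c$ and $C$ denote positive absolute constants, and a ratio with zero denominator is $+\infty$.

### 3.2 Method and Assumptions

Write $w^{t,i}=u^{t,i}\odot u^{t,i}-v^{t,i}\odot v^{t,i}$ and $g^{t,i}=\Sigma_i(w^{t,i}-w^\star)-b_i$. As in [19], DGD starts from $u^{0,i}=v^{0,i}=\alpha\mathbf 1$ with $\alpha>0$ and iterates

$$u^{t+1,i}=\sum_{i'}W_{ii'}\,u^{t,i'}\odot(\mathbf 1-4\eta g^{t,i'}),\qquad v^{t+1,i}=\sum_{i'}W_{ii'}\,v^{t,i'}\odot(\mathbf 1+4\eta g^{t,i'}). \tag{4}$$

**Assumption 1.** *The matrix $W$ is nonnegative and doubly stochastic, and $\rho:=\|W-J\|_{2\to2}<1$, where $J=\mathbf 1\mathbf 1^T/m$.*

Every connected graph carries such a matrix, for example the Metropolis weights. The network enters our results only through

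$$\tau=\sum_{l\ge1}a_l,\qquad a_l=\max\{\|W^l-J\|_{2\to2},\ \|W^l-J\|_{\infty\to\infty}\}.$$

Since $a_l\le\min\{2,\sqrt m\rho^l\}$, we have

$$\tau\le\frac{\min\{\sqrt m\,\rho,\ 1+\log m\}}{1-\rho}. \tag{5}$$

**Definition 1.** *The design satisfies $(\delta,s+1)$-RIP if every principal submatrix of $\Sigma-I$ of order at most $s+1$ has spectral norm at most $\delta$. The number $\delta_{\max}$ is a common such bound for all the matrices $\Sigma_i-I$. It may be arbitrarily large.*

**Definition 2.** *The design satisfies the restricted eigenvalue condition $\mathrm{RE}(s,\phi)$, with $0<\phi\le1$, if $\|Xx\|/\sqrt N\ge\phi\|x\|$ whenever $\|x\|_1\le4\sqrt s\|x\|$.*

This is the form of the condition called SRE in [1], where it yields $\ell_2$ bounds for the LASSO. It concerns only the pooled design.

## 4 Main Result

Let $w^\circ$ be the oracle estimator, that is, the pooled least squares fit supported on $S$.

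**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, and let the design satisfy $(\delta,s+1)$-RIP with $\sqrt s\,\delta\le c$. Fix $\epsilon>0$ and put*

$$\chi=1+\sqrt s\,\delta_{\max},\qquad\tilde\nu=\nu+\chi\|b\|_\infty,\qquad\varsigma=\max\{\|b\|_\infty,\epsilon\}.$$

*Suppose that $\varsigma\le cw^\star_{\max}$, that $\alpha\le\epsilon/(d\sqrt{w^\star_{\max}})$, and that*

$$\eta\le c\min\left\{\frac1{(1+\tau\chi^2)w^\star_{\max}},\ \frac{\epsilon}{\tau\tilde\nu(\tilde\nu+\chi w^\star_{\max})}\right\}. \tag{6}$$

*Let $L=\log(w^\star_{\max}/\alpha^2)$ and $T=\lfloor L/(800\eta\varsigma)\rfloor$. Then, for every agent $i$ and every $1\le t\le T$,*

$$|w_j^{t,i}-w_j^\star|\le\begin{cases}11L/(\eta t)&\text{if }j\in S,\\ |b_j|+2\sqrt s\,\delta\|b_S\|_\infty+80\epsilon&\text{if }j\in S\text{ and }t\ge21L/(\eta w^\star_{\min}),\\ 3\alpha\sqrt{w^\star_{\max}}&\text{if }j\notin S.\end{cases} \tag{7}$$

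*In the second case one also has $|w_j^{t,i}-w_j^\circ|\le80\epsilon$.*

- *Statistical guarantee.* For $T/2\le t\le T$ the first line is $O(\varsigma)$. The second line applies when $w^\star_{\min}\ge C\varsigma$, and it involves only the noise on the support. These are the three regimes of [19, Theorem 1], now for each agent and for every $\rho<1$. If $\varsigma>cw^\star_{\max}$, the initial point already has error $O(\varsigma)$.

- *Dependence on the network.* By (5), a step size proportional to $(1-\rho)/(1+\log m)$ suffices, with a factor determined by the heterogeneity parameters $\chi$ and $\tilde\nu$. Neither $d$ nor $\alpha$ appears in (6).

- *Comparison of step sizes.* Suppose that (3) holds and $\rho\le1/m$, as in the corollary of [19]. Then $\tau\le2\sqrt\rho$, $\chi\lesssim\rho^{-1/4}$ and $\tilde\nu\lesssim\rho^{-1/4}\|b\|_\infty$. With $\epsilon=\|b\|_\infty$, condition (6) becomes $\eta\lesssim1/w^\star_{\max}$, the centralized step size. The restriction $\rho\le1/m$ is unnecessary if $\rho$ also bounds $\|W-J\|_{\infty\to\infty}$, which is how $\rho$ is used in [19, (24)]. Otherwise, or when $\epsilon\ll\|b\|_\infty$, (6) can be stricter than the step size stated in [19]. Section 5 shows that the dependence on $\epsilon$ is unavoidable.

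The next theorem also removes RIP.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 1 and $\mathrm{RE}(s,\phi)$ hold, and let $K\ge1$ bound the diagonal entries of all the $\Sigma_i$. Fix $\lambda>0$ with $\lambda\ge\|b\|_\infty$, and put*

$$\Gamma=\frac s{\phi^2},\quad M=\|w^\star\|_1+\Gamma\lambda,\quad L=\log\frac\lambda{\alpha^2},\quad\Lambda=\log\Big(\mathrm e+\frac L{\eta\lambda}\Big),\quad T=\Big\lfloor\frac L{64\eta\lambda}\Big\rfloor .$$

*Suppose that $L\ge8\log(3dM/\lambda)$ and*

$$\eta\le\frac c{L\Lambda}\min\left\{\frac1{(1+\tau)KM},\ \frac\lambda{\tau\nu\big(\nu+M\sqrt{K/\Gamma}\big)}\right\}. \tag{8}$$

*Then, for every $T/2\le t\le T$,*

$$\frac1m\sum_i\|w^{t,i}-w^\star\|^2\le\frac{Cs\lambda^2}{\phi^4},\qquad\frac1m\sum_i\|w^{t,i}-w^\star\|_1\le\frac{Cs\lambda}{\phi^2},\qquad\frac1m\sum_i\frac{\|X(w^{t,i}-w^\star)\|^2}N\le\frac{Cs\lambda^2}{\phi^2}.$$

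Condition (8) holds for all small $\eta$, because $\eta\Lambda\to0$. By convexity, the same bounds hold for the network average $\bar w^t$.

**Corollary 1.** *Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ has diagonal at most $1$ and smallest eigenvalue at least $\phi_0^2>0$. Let $\xi$ be independent of $X$, with independent centered $\sigma$-sub-Gaussian entries. Let Assumption 1 hold, and let $m\le d$ and $N\ge Cs\log d$. Constants here may depend on $\phi_0$. Put*

$$\lambda=C\sigma\sqrt{\frac{\log d}N},\qquad K=C\Big(1+\frac{\log d}n\Big),\qquad R=\Big(1+\tau+\tau\sqrt{\frac ms}\Big)\Big(s+\frac{\|w^\star\|_1}\lambda\Big)+\tau m .$$

*There are deterministic choices of $\alpha$ and $\eta$, with $L=O(\log(d+\|w^\star\|_1/\lambda))$ and $T=O(KRL^2\log(KRL))$, such that*

$$\frac1m\sum_i\|w^{T,i}-w^\star\|^2\lesssim\frac{\sigma^2s\log d}N$$

*with probability at least $1-C/d$.*

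This is the centralized minimax rate when $\log(d/s)\asymp\log d$ [12]. It holds, for instance, on a ring with one observation per agent. The iteration count is polylogarithmic in $d$.

## 5 Sharpness of the Step Size

Let $Z=\sum_{l\ge1}(W^l-J)$.

**Proposition 1.** *Fix $W$ satisfying Assumption 1. Let $d=s=1$, $w^\star=1$ and $\Sigma_i=1$ for all $i$. Fix $\mathbf b=(b_1,\dots,b_m)$ with mean zero. In the notation of Theorem 1, take $\delta=\delta_{\max}=0$ and $\epsilon=\eta\max\{1,\tau\nu(\nu+1)/c\}$. Then, as $\eta\to0$, uniformly in $\alpha\le\epsilon$ and $64L/\eta\le t\le T$,*

$$w^{t,i}-w^\star=\frac{4\eta}m\,\mathbf b^TZ\mathbf b+8\eta\,(Z\mathbf b)_i+O(\eta^2). \tag{9}$$

Here $w^\circ=w^\star$, so the whole error is caused by the network. Take two agents, $W=\rho I+(1-\rho)J$ and $\mathbf b=(\nu,-\nu)$. Then $\tau=\rho/(1-\rho)$ and $Z\mathbf b=\tau\mathbf b$. The first agent has error $4\eta\tau\nu(\nu+2)+O(\eta^2)$. So for every $\tau$ and $\nu$, with $\chi=1$, the second restriction in (6) is necessary up to a constant.

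The network average is biased as well, by $4\eta\tau\nu^2+O(\eta^2)$. Condition (3) does not prevent this. Adding an orthogonal null coordinate with the same nonzero noise at both agents leaves the first coordinate unchanged, and it makes (3) true for small $\rho>0$.

More generally, let $W$ be symmetric and positive semidefinite, with $\rho\ge1/2$. Choose $\mathbf b$ to be an eigenvector for $\rho$ with $\nu\le1$. Then (5) and (9) show that the restriction is sharp on that network up to a factor $O(\log m)$.

## 6 Conclusion

Unpenalized DGD attains the centralized rate of sparse regression on every connected network, and a restricted eigenvalue condition on the pooled data is enough. Poor connectivity costs iterations but does not worsen the rate.

Some questions remain. We do not claim that the dependence on $\chi$ in (6), or the condition (8), is optimal. The iteration count is polynomial in $m$ and in the signal-to-noise ratio, so penalized methods with repeated mixing [5, 8] can need fewer messages. The oracle refinement in (7) is proved only under RIP. As in [19], the tuning depends on the scales of the signal and the noise.

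# A Appendix

Sections A.1 and A.2 contain notation and lemmas. Sections A.3 and A.4 carry out the inductions under RIP and RE. Section A.5 deduces the stated results.

## A.1 Full Notations

Put $h=8\eta$. A *signed coordinate* is a pair $k=j\pm$ with $j\in[d]$. Define vectors indexed by the agents:

$$x^t_{j+}=(u_j^{t,i})_i,\qquad x^t_{j-}=(v_j^{t,i})_i,\qquad g_j^t=(g_j^{t,i})_i,\qquad g^t_{j\pm}=\pm g_j^t.$$

Then (4) reads $x_k^{t+1}=W\big(x_k^t\odot(\mathbf 1-\frac h2g_k^t)\big)$.

On $\mathbb R^m$, let $\langle x,y\rangle_m=x^Ty/m$, with associated norm $\|\cdot\|_{[2]}$, and let $\|\cdot\|_{[\infty]}$ be the maximum norm. Set

$$z_k^t=(\bar x_k^t)^2,\qquad r_k^t=\frac{x_k^t}{\bar x_k^t}-\mathbf 1,\qquad\gamma_k^t=\bar g_k^t+\langle r_k^t,g_k^t\rangle_m,\qquad\hat w_j^t=z^t_{j+}-z^t_{j-}.$$

Whenever $\|r^t_{j\pm}\|_{[\infty]}\le1/2$,

$$|w_j^{t,i}-\hat w_j^t|\le\tfrac52\big(z^t_{j+}|r_{j+}^{t,i}|+z^t_{j-}|r_{j-}^{t,i}|\big),\qquad|w_j^{t,i}|\le\tfrac94\max\{z^t_{j+},z^t_{j-}\}. \tag{10}$$

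Dividing $w^\star,\xi,\alpha^2,\epsilon,\lambda$ by a common factor, and multiplying $\eta$ by it, only rescales the iterates. We use this to normalize.

Put $\omega=1+\frac1{2(1+\tau)}$. A positive sequence $(G_t)$ is called *slow* if $G_{t-1}\le\omega G_t$ for all $t$ in its range.

## A.2 Preliminary Lemmas

**Lemma 1.** *If $(G_t)$ is slow, then $\sum_{l=1}^ta_lG_{t-l}\le3\tau G_t$.*

*Proof.* Let $\Psi(x)=\sum_{l=1}^ta_lx^l$. It suffices to show that $\Psi(\omega)\le3\tau$.

Since $W^l-J=(W-J)^l$, the sequence $a_l$ is submultiplicative. Hence $la_l\le a_l+\sum_{l'=1}^{l-1}a_{l'}a_{l-l'}$, which gives $x\Psi'\le\Psi+\Psi^2$ for $x>0$. Therefore $\Psi(x)/[x(1+\Psi(x))]$ is nonincreasing. Comparing $x=\omega$ with $x=1$ gives

$$\frac{\Psi(\omega)}{1+\Psi(\omega)}\le\frac{\omega\tau}{1+\tau},\qquad\text{so}\qquad\Psi(\omega)\le\frac{\omega\tau}{1-(\omega-1)\tau}\le3\tau.\qquad\square$$

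**Lemma 2.** *Fix a signed coordinate and omit its index. Suppose that $\|g^l\|_{[\infty]}\le H$ and $h|\bar g^l|\le1/4$ for $l<t$, where $h\tau H\le1/6$ and $h^2\tau H^2\le1/12$. Then for $l\le t$ we have $\bar x^l>0$, $\|r^l\|_{[\infty]}\le1/2$ and*

$$r^l=-\sum_{l'=1}^l(W^{l'}-J)f^{l-l'},\qquad\text{where}\quad f^l:=\frac h2\cdot\frac{(\mathbf 1+r^l)\odot(g^l-\gamma^l\mathbf 1)}{1-h\gamma^l/2}\quad(l<t). \tag{11}$$

*For $l<t$ we have $h|\langle r^l,g^l\rangle_m|\le1/4$, $h|\gamma^l|\le1/2$ and*

$$z^{l+1}=z^l\Big(1-\frac{h\gamma^l}2\Big)^2,\qquad|f^{l,i}|\le h|g^{l,i}|+\frac{3h}{2m}\sum_{i'}|g^{l,i'}|. \tag{12}$$

*If also $\|g^l\|_{[p]}\le G_l$ for $l<t$, where $p\in\{2,\infty\}$ and $G_0,\dots,G_t$ is slow, then $\|r^t\|_{[p]}\le9h\tau G_t$.*

*Proof.* We use induction on $l$, starting from $r^0=0$. The bound in (12) implies $\|f\|_{[p]}\le3h\|g\|_{[p]}$. So (11) at time $l$, with (12) at earlier times, gives $\|r^l\|_{[\infty]}\le3h\tau H\le1/2$.

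Let $l<t$. Then $h|\langle r^l,g^l\rangle_m|\le3h^2\tau H^2\le1/4$, and so $h|\gamma^l|\le1/2$. Note that $\gamma^l=\langle\mathbf 1+r^l,g^l\rangle_m$. This gives the bound on $f^l$ in (12), and it shows that $f^l$ has mean zero.

Averaging the update gives $\bar x^{l+1}=\bar x^l(1-h\gamma^l/2)>0$. Dividing the update by this number gives

$$r^{l+1}=W(r^l-f^l)=(W-J)(r^l-f^l).$$

This is (11) at time $l+1$. The last claim follows from (11) and Lemma 1. $\square$

**Lemma 3.** *Under $\mathrm{RE}(s,\phi)$, every $x\in\mathbb R^d$ satisfies*

$$\|x_S\|_1\le\sqrt\Gamma\,\|Xx\|/\sqrt N+\tfrac13\|x_{S^c}\|_1. \tag{13}$$

*For every $y$ supported on $S$ there is $\theta\in\mathbb R^N$ such that*

$$\|\theta\|\le\sqrt\Gamma\|y\|_\infty,\qquad(X^T\theta/\sqrt N)_S=y,\qquad\|(X^T\theta/\sqrt N)_{S^c}\|_\infty\le\|y\|_\infty/3.$$

*Proof.* If $\|x_{S^c}\|_1>3\|x_S\|_1$, then (13) is trivial. Otherwise $\|x\|_1\le4\sqrt s\|x\|$, and (13) follows from RE.

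The right side of (13) is the support function of the compact convex set

$$\{X^T\theta/\sqrt N+y':\ \|\theta\|\le\sqrt\Gamma,\ y'_S=0,\ \|y'\|_\infty\le1/3\}.$$

By separation, this set contains every $y$ supported on $S$ with $\|y\|_\infty\le1$. Rescaling proves the second claim. $\square$

## A.3 Restricted Isometry Case

Work under the assumptions of Theorem 1, with $w^\star_{\max}=1$. Then $\alpha^2=\mathrm e^{-L}$ and

$$d\alpha\le\epsilon\le\varsigma\le c,\qquad hT\varsigma\le\frac L{100},\qquad h(1+\tau\chi^2)\le8c,\qquad h\tau\tilde\nu(\tilde\nu+\chi)\le8c\epsilon. \tag{14}$$

The symbol $O(c)$ denotes an absolute multiple of $c$. Put $\mu=\sqrt s\,\delta$. RIP and Cauchy–Schwarz give, for all $j$ and $j'$,

$$\sum_{j''\in S}|(\Sigma-I)_{jj''}|\le\mu,\quad\sum_{j''\in S}|(\Sigma_i)_{jj''}|\le\chi,\quad|(\Sigma_i)_{jj'}|\le\chi,\quad\frac1m\sum_i|(\Sigma_i)_{jj'}|\le2. \tag{15}$$

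The normal equations are $(\Sigma(w^\circ-w^\star))_S=b_S$. With (15) they give

$$\|w^\circ-w^\star\|_\infty\le2\|b_S\|_\infty,\qquad|w_j^\circ-w_j^\star-b_j|\le2\mu\|b_S\|_\infty\quad(j\in S). \tag{16}$$

Let $g^{\circ,i}=\Sigma_i(w^\circ-w^\star)-b_i$. Then $\|g^{\circ,i}\|_\infty\le2\tilde\nu$, $\bar g^\circ_S=0$ and $\|\bar g^\circ\|_\infty\le2\varsigma$.

Let $t_1=\lceil160L/(hw^\star_{\min})\rceil$. For $0\le t\le T$, define

$$E_t=\begin{cases}\min\{2,\ 40L/(ht)\}&\text{if }t\le t_1,\\ \max\{(1-hw^\star_{\min}/4)E_{t-1},\ 40\epsilon\}&\text{if }t>t_1.\end{cases}$$

This sequence is nonincreasing. It is slow, because $E_{t-1}/E_t\le1+h/2\le\omega$. From (14), and from $1/t\le hw^\star_{\min}/4$ for $t>t_1$, we get

$$40\epsilon\le E_t\le\min\{2,\ 40L/(ht)\},\qquad h\sum_{t<T}E_t^2\le161L. \tag{17}$$

Write $e^t=(\hat w^t-w^\circ)_S$ and $\Delta^{t,i}=(w^{t,i}-\hat w^t)_S$.

**Proposition 2.** *If $c$ is small enough, the following hold for all $t\le T$ and all $i$.*

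- *(a) $\|e^t\|_\infty\le E_t$.*
- *(b) $z^t_{j\pm}\le\alpha$ for $j\notin S$, and $z^t_{j+}z^t_{j-}\le\alpha^3$ for $j\in S$.*
- *(c) $\|g^{t,i}\|_\infty\le H_t:=2(\chi E_t+\tilde\nu)$ and $\|\bar g^t\|_\infty\le3$.*
- *(d) $\|\Delta^{t,i}\|_\infty\le E_t$ and $\|w^{t,i}_{S^c}\|_\infty\le\frac94\alpha$.*

*Proof.* **Proof idea.** We sum errors over time before taking a maximum over coordinates and agents. These sums are $O(L)$, and only a small fraction of them reaches the null coordinates.

*Base case.* Claims (a) and (b) hold at $t=0$, because $\|w^\circ\|_\infty\le2$ and $z_k^0=\alpha^2$.

*Step 1: (a) and (b) at time $t$, with (c) at earlier times, imply (c) and (d) at time $t$.*

By (14), Lemma 2 applies with $H=H_0$. It gives $\|r_k^t\|_{[\infty]}\le\min\{1/2,\ 9h\tau H_t\}$. Claims (a) and (b) give $z^t_{j+}+z^t_{j-}\le6$. By (10) and (14),

$$\chi\|\Delta^{t,i}\|_\infty\le135h\tau\chi H_t\le O(c)E_t,\qquad\|w^{t,i}_{S^c}\|_\infty\le\tfrac94\alpha .$$

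This proves (d). Next,

$$g^{t,i}=\Sigma_i\big(e^t+\Delta^{t,i}+w_{S^c}^{t,i}\big)+g^{\circ,i}. \tag{18}$$

By (15), its maximum norm is at most $\chi E_t+O(c)E_t+3\chi\epsilon+2\tilde\nu\le H_t$.

Averaging (18) gives $\pm\gamma^t_{j\pm}=e_j^t+\bar g_j^\circ+\pi^t_{j\pm}$, where

$$\pi^t_{j\pm}=((\Sigma-I)e^t)_j+\frac1m\sum_i(\Sigma_i\Delta^{t,i})_j+\frac1m\sum_i(\Sigma_iw_{S^c}^{t,i})_j+\langle r^t_{j\pm},g_j^t\rangle_m. \tag{19}$$

In absolute value, the four terms are at most

$$\mu E_t,\qquad O(c)E_t,\qquad5\epsilon,\qquad9h\tau H_t^2\le O(c)(E_t^2+\epsilon).$$

By (17), these bounds sum to at most $E_t/4$. Hence $\|\bar g^t\|_\infty\le\frac54E_t+2\varsigma\le3$, which completes (c). We have also shown

$$|\pi^t_{j\pm}|\le E_t/4. \tag{20}$$

In the remaining steps we assume (a)–(d) and (20) at all times $l<t$, and prove (a) and (b) at time $t$.

*Step 2: cumulative errors.*

For an array that depends on time, define its *cumulative size* as the maximum over its entries of $h\sum_{l<t}|\cdot|$. Let $\mathcal E,\mathcal D,\mathcal G,\mathcal P$ be the cumulative sizes of $e,\Delta,g,\pi$. Multiplying by a fixed matrix increases a cumulative size by at most the largest absolute row sum.

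By (11) and (12), the cumulative size of $r$ is at most $3h\tau\mathcal G$. Then (10) and (18) give

$$\mathcal D\le90h\tau\mathcal G,\qquad\mathcal G\le\chi\mathcal E+\chi\mathcal D+hT(3\chi\epsilon+2\tilde\nu).$$

With (14), these imply $\chi\mathcal D\le O(c)(\mathcal E+L)$. Now sum (19) over time, using (17) for its last term:

$$\mathcal P\le\mu\mathcal E+\chi\mathcal D+5hT\epsilon+O(c)L\le\frac L{20}+O(c)(\mathcal E+L). \tag{21}$$

We next bound $\mathcal E$ in terms of $\mathcal P$. Fix $j\in S$ and assume $w_j^\circ\ge0$. The other case follows by exchanging the two signs. Put

$$\psi_l=\log\frac{z^l_{j+}}{w_j^\circ+\alpha}.$$

We claim that if $l<t$ and $|e_j^l|\ge2\alpha$, then $\psi_l$ has the sign of $e_j^l$ and $|\psi_l|\ge|e_j^l|/12$. There are two cases.

- If $z^l_{j-}\le\alpha$, then $z^l_{j+}-(w_j^\circ+\alpha)$ is within $\alpha$ of $e_j^l$. Both $z^l_{j+}$ and $w_j^\circ+\alpha$ are at most $6$, so the claim follows.
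- If $z^l_{j-}>\alpha$, then $z^l_{j+}<\alpha^2$ by (b). Hence $-2\le e_j^l<0$ and $\psi_l\le\log\alpha\le-1$.

By (12), $\psi_{l+1}=\psi_l-h\vartheta_l(e_j^l+\pi^l_{j+})$ for some $\vartheta_l\in[1/2,2]$. Since $2h\le1/12$, the claim gives

$$|\psi_{l+1}|\le|\psi_l|-\frac h2|e_j^l|+2h|\pi^l_{j+}|+5h\alpha .$$

The last term covers the times at which $|e_j^l|<2\alpha$. Summing, and using $|\psi_0|\le2L$, gives $\mathcal E\le4L+4\mathcal P+L/10$. Together with (21), for small $c$,

$$\mathcal E\le5L,\qquad\mathcal P\le L/10. \tag{22}$$

*Step 3: claim (b).*

By (12), $\log z_k^{l+1}\le\log z_k^l-h\gamma_k^l$. For $j\notin S$ this gives

$$\log z^t_{j\pm}\le-L+2hT\varsigma+\mathcal P\le-L/2.$$

For $j\in S$ we have $\gamma_{j+}+\gamma_{j-}=\pi_{j+}-\pi_{j-}$. So $\log(z^t_{j+}z^t_{j-})\le-2L+2\mathcal P\le-3L/2$.

*Step 4: claim (a).*

Fix $j\in S$ and $l<t$, and put $\kappa_\pm=hz^l_{j\pm}(1-h\gamma^l_{j\pm}/4)$. By (12),

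$$e_j^{l+1}=e_j^l-\kappa_+(e_j^l+\pi^l_{j+})-\kappa_-(e_j^l+\pi^l_{j-}).$$

The sum $\kappa=\kappa_++\kappa_-$ satisfies $\frac78h|\hat w_j^l|\le\kappa\le1$. By (20),

$$|e_j^{l+1}|\le(1-\kappa)|e_j^l|+\kappa E_l/4. \tag{23}$$

If $E_t=2$, this proves (a).

Suppose that $E_t<2$ and $t\le t_1$. There are at least $t/3$ integers in $[t/2,t-1]$. By (22), one of them, say $l$, satisfies $|e_j^l|\le15L/(ht)\le E_t$. On that interval $E_{l'}/4\le E_t/2$, so (23) carries the bound $E_t$ forward to time $t$.

Finally, suppose that $t>t_1$. Then $t_1<T$, which implies $w^\star_{\min}\ge8\varsigma$. Also $E_{t-1}\le w^\star_{\min}/4$. By (16), $|\hat w_j^{t-1}|\ge w^\star_{\min}/2$. So (23) gives

$$|e_j^t|\le(1-\tfrac34\kappa)E_{t-1}\le(1-hw^\star_{\min}/4)E_{t-1}\le E_t.\qquad\square$$

## A.4 Restricted Eigenvalue Case

Work under the assumptions of Theorem 2, with $\lambda=1$. Then $M\ge\Gamma\ge1$, $L\ge8$, $hT\le L/8$ and

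$$\max\Big\{h(1+\tau)KLM,\ \ h\tau\nu^2L,\ \ h\tau\nu LM\sqrt{K/\Gamma}\Big\}\le\frac{8c}\Lambda. \tag{24}$$

We first choose a large absolute constant $A$, and then choose $c$ small in terms of $A$. The constants $C$ depend on neither, and $C_A$ depends only on $A$. The letter $\varepsilon$ denotes a quantity $C_Ac/\Lambda$, where $C_A$ may change from line to line. Thus $\varepsilon\Lambda$ can be made as small as needed.

Let $\mathcal K=\{(j,\operatorname{sign}w_j^\star):j\in S\}$. Let $z^\star\in\mathbb R^{2d}$ equal $|w_j^\star|$ on $\mathcal K$ and zero elsewhere. Put

$$B=[X,-X]/\sqrt N,\qquad\beta=(b,-b),\qquad P^t=B(z^t-z^\star)=X(\hat w^t-w^\star)/\sqrt N,$$

$$U_t=ht+\frac1{KLM},\qquad E_t=A\min\Big\{\sqrt{LM/U_t},\ \sqrt\Gamma L/U_t\Big\}.$$

The sequence $E_t$ is nonincreasing and $U_tE_t$ is nondecreasing. Hence $E_t$ is slow, by (24), and $E_l\le2E_t$ for $t/2\le l\le t$.

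For $t\le T$ we have $h(t+1)\le U_t\le L$. The definitions then give

$$A\sqrt\Gamma\le E_t\le E_0=A\sqrt KLM,\qquad\frac1{U_t}\le\sqrt KE_t,\qquad\min\{LM,\sqrt\Gamma E_t\}\le U_tE_t^2, \tag{25}$$

$$\sum_{t<T}\frac h{U_t}\le\Lambda,\qquad h\sum_{t<T}E_t\le A\sqrt\Gamma L\Lambda,\qquad h\sum_{t<T}E_t^2\le A^2LM\Lambda. \tag{26}$$

**Proposition 3.** *For suitable $A$ and $c$, the following hold for all $t\le T$.*

- *(a) $\|P^t\|\le E_t$ and $\|z^t\|_1\le ALM$.*
- *(b) For all $j$: $\|g_j^t\|_{[\infty]}\le H:=3AKLM+\nu$, $\ \|g_j^t\|_{[2]}\le G_t:=2\sqrt KE_t+\nu$, and $|\bar g_j^t|\le3\sqrt KE_t$.*
- *(c) $\frac1m\sum_i\|w^{t,i}-\hat w^t\|_1^2\le E_t^2/K$.*
- *(d) $\|z^t-z^\star\|_1\le49\sqrt\Gamma\|P^t\|+4\Gamma$.*

*Proof.* **Proof idea.** Step 1 shows that $z^t$ follows entropic mirror descent with small errors. Step 2 compares its dual variable with a moving certificate, which yields the cone inequality (d). Steps 3 and 4 bound the last iterate. Only (a) and (b) serve as induction hypotheses, so the constants do not grow with $t$.

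*Step 1: (a) at time $t$, with (b) at earlier times, implies (b) and (c) at time $t$.*

By (24) and (25), the quantities $h\tau H$, $h^2\tau H^2$ and $3h\sqrt KE_0$ are at most $\varepsilon$. So Lemma 2 gives $\|r_k^t\|_{[\infty]}\le1/2$ and $\|r_k^t\|_{[2]}\le9h\tau G_t$. By (10), Minkowski's inequality and (24),

$$\Big(\frac1m\sum_i\|w^{t,i}-\hat w^t\|_1^2\Big)^{1/2}\le\tfrac52ALM\cdot9h\tau G_t\le\frac{\varepsilon E_t}{\sqrt K}.$$

This proves (c).

Let $Q^t\in\mathbb R^N$ have blocks $X_i(w^{t,i}-\hat w^t)/\sqrt N$. Since $\|X_ix\|/\sqrt n\le\sqrt K\|x\|_1$, we get $\|Q^t\|\le\varepsilon E_t$. Moreover,

$$|(\Sigma_i(w^{t,i}-w^\star))_j|\le\sqrt K\,\frac{\|X_i(w^{t,i}-w^\star)\|}{\sqrt n}\le K\|w^{t,i}-w^\star\|_1\le3AKLM.$$

The root mean square over $i$ of the second expression is $\sqrt K\|P^t+Q^t\|\le2\sqrt KE_t$. Since $\|b_i\|_\infty\le\nu$ and $\|b\|_\infty\le1$, claim (b) follows.

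Lemma 2 now applies for one more step. Use (12) and the inequality $|2\log(1-x/2)+x|\le x^2$, valid for $|x|\le1/2$. This gives

$$V^t:=\log z^{t+1}-\log z^t=-h\big(B^T(P^t+Q^t)-\beta\big)+\zeta^t, \tag{27}$$

where

$$|\zeta_k^t|\le2h|\langle r_k^t,g_k^t\rangle_m|+2h^2(\bar g_k^t)^2\le18h^2(\tau G_t^2+KE_t^2)\le\varepsilon h\Big(\frac{E_t^2}{LM}+\frac1L\Big).$$

In summary,

$$\|Q^t\|\le\varepsilon E_t,\qquad\|\zeta^t\|_\infty\le\frac{\varepsilon h}{U_t},\qquad\|V^t\|_\infty\le4h\sqrt KE_t\le\varepsilon. \tag{28}$$

In the remaining steps we assume (a) and (b) at all times $l<t$, so that (27) and (28) hold at those times. We prove (d) and (a) at time $t$. For $t=0$ there is no hypothesis, so this also gives the base case.

*Step 2: a moving certificate.*

For $l\le t$, put $\theta^l=-h\sum_{l'<l}(P^{l'}+Q^{l'})$ and $p^l=\sum_{l'<l}(h\beta+\zeta^{l'})$. Then

$$\log z^l=-L\mathbf 1+B^T\theta^l+p^l,\qquad\sum_{l<t}\|p^{l+1}-p^l\|_\infty\le\frac L8+\varepsilon\Lambda\le\frac L4.$$

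We construct $\theta_\star^l$ so that $q^l:=-L\mathbf 1+B^T\theta_\star^l+p^l$ satisfies

$$q_k^l=\log\max\{z_k^\star,1\}\in[0,L/8]\qquad(k\in\mathcal K).$$

To do so, apply Lemma 3 once to obtain $\theta_\star^0$. Then apply it at each step to cancel the increment of $p^l$ on $\mathcal K$. This gives

$$\|\theta_\star^0\|\le\tfrac98\sqrt\Gamma L,\qquad\sum_{l<t}\|\theta_\star^{l+1}-\theta_\star^l\|\le\tfrac14\sqrt\Gamma L.$$

For $j\notin S$, the off-support bound in Lemma 3 gives

$$q^l_{j\pm}\le-L+\tfrac13\big(\tfrac98+\tfrac14\big)L+\tfrac14L\le-L/4.$$

For $j\in S$ we have $q^l_{j+}+q^l_{j-}\le-2L+L/2$, and the entry that belongs to $\mathcal K$ is nonnegative. Thus $q_k^l\le-L/4$ for every $k\notin\mathcal K$.

Define

$$D(y,z)=\sum_k\Big(y_k\log\frac{y_k}{z_k}-y_k+z_k\Big)\ge0,\qquad D_l=D(z^\star,z^l),\qquad Y_l=\sum_{k\notin\mathcal K}z_k^l,\qquad\Theta^l=\theta^l-\theta_\star^l.$$

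The function $\Phi_q(x)=x\log x-x-qx$ has minimum $-\mathrm e^q$, attained at $x=\mathrm e^q$. Since $B^T\Theta^l=\log z^l-q^l$,

$$\langle\Theta^l,P^l\rangle=\langle\log z^l-q^l,\ z^l-z^\star\rangle=D_l+\sum_k\big(\Phi_{q_k^l}(z_k^l)-\Phi_{q_k^l}(z_k^\star)\big).$$

For $k\in\mathcal K$, the summand is nonnegative if $z_k^\star\ge1$, and it is at least $-1$ otherwise. For $k\notin\mathcal K$, it equals $\frac L8z_k^l+\Phi_{q_k^l+L/8}(z_k^l)$, which is at least $\frac L8z_k^l-\mathrm e^{-L/8}$. Since $2d\,\mathrm e^{-L/8}\le1$,

$$\langle\Theta^l,P^l\rangle\ge D_l+\frac L8Y_l-2\Gamma\qquad(l\le t). \tag{29}$$

We have $\Theta^{l+1}=\Theta^l-hP^l-R^l$, where $R^l=hQ^l+\theta_\star^{l+1}-\theta_\star^l$. By (26) and (28), $\sum_{l<t}\|R^l\|\le\sqrt\Gamma L$. Also,

$$\|\Theta^{l+1}\|^2\le\|\Theta^l-hP^l\|^2+2\|R^l\|\,\|\Theta^{l+1}\|.$$

Expand the square, use (29), and sum. Since $h^2\sum_{l<T}E_l^2\le\varepsilon\Lambda\le1$, we obtain for $l\le t$

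$$\|\Theta^l\|^2+2h\sum_{l'<l}D_{l'}\le2\Gamma L^2+2\sqrt\Gamma L\max_{l'\le t}\|\Theta^{l'}\|.$$

It follows that

$$\max_{l\le t}\|\Theta^l\|\le3\sqrt\Gamma L,\qquad h\sum_{l<t}D_l\le4\Gamma L^2. \tag{30}$$

Now (29) gives $Y_l\le24\sqrt\Gamma\|P^l\|+2\Gamma$. Applying (13) to $\hat w^l-w^\star$ gives $\|z^l-z^\star\|_1\le\sqrt\Gamma\|P^l\|+2Y_l$. This proves (d) at all times $l\le t$. For $l<t$, combining (a), (d) and (25) gives

$$\|z^l-z^\star\|_1\le C_AU_lE_l^2. \tag{31}$$

*Step 3: a descent inequality.*

Let $\mathcal L(z)=\frac12\|B(z-z^\star)\|^2-\langle\beta,z-z^\star\rangle$. Then $\mathcal L(z^\star)=0$, and (d) gives

$$\mathcal L(z^l)\ge\tfrac14\|P^l\|^2-C\Gamma. \tag{32}$$

Let $y\ge0$ and $l<t$. Since $\mathrm e^x\le1+x+x^2$ for $|x|\le1$,

$$D(y,z^{l+1})-D(y,z^l)\le\langle z^l-y,V^l\rangle+\|z^l\|_1\|V^l\|_\infty^2.$$

The last term is at most $\varepsilon hE_l^2$, by (a), (24) and (28). Because $\mathcal L$ is quadratic,

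$$\langle z^l-y,\nabla\mathcal L(z^l)\rangle=\mathcal L(z^l)-\mathcal L(y)+\tfrac12\|B(z^l-y)\|^2.$$

So (27) and Young's inequality give

$$\langle z^l-y,V^l\rangle\le-h\big(\mathcal L(z^l)-\mathcal L(y)\big)+\frac h2\|Q^l\|^2+\frac{\varepsilon h}{U_l}\|z^l-y\|_1.$$

Take $y=z^\star$, or $y=z^{l'}$ with $l/2\le l'\le l$. In both cases (31) gives $\|z^l-y\|_1\le C_AU_lE_l^2$. For these $y$ we conclude that

$$h\big(\mathcal L(z^l)-\mathcal L(y)\big)\le D(y,z^l)-D(y,z^{l+1})+\varepsilon hE_l^2. \tag{33}$$

Sum (33) with $y=z^\star$. Using $D_0\le2LM$, (26) and (32), we get $D_l\le CLM$ for $l\le t$. The scalar inequality $a\log(a/x)-a+x\ge x/2-a$ then gives

$$\|z^t\|_1\le2D_t+2M\le CLM.$$

For large $A$, this is the second half of (a).

It also gives $\|P^t\|\le C\sqrt KLM$. If $U_t\le3U_0$, then $E_t\ge E_0/3$, and the first half of (a) follows for large $A$.

*Step 4: the last iterate.*

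Suppose that $U_t>3U_0$, and put $t'=t-1$. Then $ht'\ge U_0$. Hence $U_{t'}\le2ht'$, and $t'\ge8$ by (24).

The interval $[t'/2,3t'/4]$ contains at least $t'/8$ integers. By (30) and Step 3, one of them, say $t_0$, satisfies

$$D_{t_0}\le C\min\{LM,\ \Gamma L^2/U_{t'}\}=CU_{t'}E_{t'}^2/A^2.$$

Following [14], let $\mathcal A_l$ be the mean of $\mathcal L(z^l),\dots,\mathcal L(z^{t'})$. Summing (33) from $t_0$ to $t'$ with $y=z^\star$ gives

$$\mathcal A_{t_0}\le(C/A^2+\varepsilon)E_{t'}^2.$$

For $t_0\le l<t'$, summing (33) from $l$ to $t'$ with $y=z^l$ gives $\mathcal A_l-\mathcal L(z^l)\le\varepsilon E_{t'}^2$. Therefore

$$\mathcal A_{l+1}-\mathcal A_l=\frac{\mathcal A_l-\mathcal L(z^l)}{t'-l}\le\frac{\varepsilon E_{t'}^2}{t'-l}.$$

Adding these inequalities yields $\mathcal L(z^{t'})=\mathcal A_{t'}\le(C/A^2+\varepsilon\Lambda)E_{t'}^2$.

Now use (32) and $\Gamma\le E_{t'}^2/A^2$. For large $A$ and then small $c$, we get $\|P^{t'}\|\le E_{t'}/4$. Finally,

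$$\|P^t-P^{t'}\|\le2\sqrt K\|z^{t'}\|_1\|V^{t'}\|_\infty\le\varepsilon E_{t'}.$$

Since $E_{t'}\le2E_t$, it follows that $\|P^t\|\le E_t$. $\square$

## A.5 Proof of Main Results

### A.5.1 Proof of Theorem 1

The third line of (7) is Proposition 2(d). For $j\in S$, parts (a) and (d) of that proposition give $|w_j^{t,i}-w_j^\circ|\le2E_t$. By (16) and (17),

$$|w_j^{t,i}-w_j^\star|\le\frac{10L}{\eta t}+2\varsigma\le\frac{11L}{\eta t}.$$

If $t\ge21L/(\eta w^\star_{\min})$, then $t-t_1\ge2L/(hw^\star_{\min})$. Hence $E_t\le\max\{\mathrm e^{-L/2},40\epsilon\}=40\epsilon$. This proves the oracle bound, and (16) gives the second line of (7). $\square$

### A.5.2 Proof of Theorem 2

For $T/2\le t\le T$ we have $U_t\ge L/32$, so $E_t\le32A\sqrt\Gamma$. Put $x=\hat w^t-w^\star$. Parts (a) and (d) of Proposition 3 give $\|Xx\|/\sqrt N\lesssim\sqrt\Gamma$ and $\|x\|_1\lesssim\Gamma$. By Definition 2,

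$$\|x\|\le\max\Big\{\frac{\|Xx\|}{\phi\sqrt N},\ \frac{\|x\|_1}{4\sqrt s}\Big\}\lesssim\frac{\sqrt s}{\phi^2}.$$

Proposition 3(c) transfers these three bounds to the local iterates, because $\|y\|\le\|y\|_1$ and $\|Xy\|/\sqrt N\le\sqrt K\|y\|_1$ for all $y$. Undoing the normalization $\lambda=1$ completes the proof. $\square$

### A.5.3 Proof of Corollary 1

By [11, Theorem 1], with probability at least $1-C\mathrm e^{-cN}$, every $x$ satisfies

$$\frac{\|Xx\|}{\sqrt N}\ge\frac14\|\Sigma_0^{1/2}x\|-9\sqrt{\frac{\log d}N}\,\|x\|_1.$$

This implies $\mathrm{RE}(s,\phi_0/8)$ when $N\ge Cs\log d$.

A chi-square variable with $n$ degrees of freedom exceeds $2n+3x$ with probability at most $\mathrm e^{-x}$ [6, Lemma 1]. There are $md\le d^2$ local columns. So, with probability at least $1-C/d$, we have $(\Sigma_i)_{jj}\le K$ and $\Sigma_{jj}\le3$ for all $i$ and $j$.

Conditionally on such an $X$, sub-Gaussian tails and a union bound give $\|b\|_\infty\le\lambda$ and $\nu\le\sqrt{Km}\,\lambda$, with probability at least $1-C/d$.

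Choose $\alpha$ so that $L=8\log(3dM/\lambda)$. On the events above, (8) holds as soon as $1/(\eta\lambda)\ge CL\Lambda KR$. This is true for $1/(\eta\lambda)=C'KRL\log(KRL)$ with $C'$ large. Theorem 2 now gives the result. $\square$

### A.5.4 Proof of Proposition 1

For small $\eta$, Theorem 1 and Proposition 2 apply with $\chi=1$ and $\tilde\nu=\nu$. The implied constants below depend only on $W$ and $\mathbf b$. Write $z,r,\gamma,f$ for the quantities of the signed coordinate $1+$, and let $t_2=\lceil21L/\eta\rceil$. All times are at most $T$.

At all times $g^t=O(1)$, so $r^t$ and $f^t$ are $O(\eta)$. For $t\ge t_2$ we have $E_t=O(\eta)$, so $w^{t,i}$ and $\hat w^t$ equal $1+O(\eta)$. Proposition 2(b) then gives $z^t_{1-}=O(\eta^3)$ and $z^t=1+O(\eta)$. Consequently, for $t\ge t_2$,

$$g^t=-\mathbf b+O(\eta),\qquad\gamma^t=O(\eta),\qquad f^t=-\frac h2\mathbf b+O(\eta^2).$$

Since $\sum_{l>t_2}a_l=O(\rho^{t_2})=O(\eta)$, formula (11) gives, for $t\ge2t_2$,

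$$r^t=\frac h2Z\mathbf b+O(\eta^2),\qquad w^{t,i}=z^t+h(Z\mathbf b)_i+O(\eta^2). \tag{34}$$

Put $\beta_0=\frac h2\langle\mathbf b,Z\mathbf b\rangle_m$. Both $\mathbf b$ and $Z\mathbf b$ have mean zero, so

$$\gamma^t=\bar g^t+\langle r^t,g^t\rangle_m=z^t-1-\beta_0+O(\eta^2).$$

By (12), $z^{t+1}=z^t-\kappa_t\gamma^t$ with $\kappa_t\in[h/2,2h]$. Therefore

$$|z^t-1-\beta_0|\le(1-h/2)^{t-2t_2}\,O(\eta)+O(\eta^2).$$

If $t\ge64L/\eta$, then $t\ge3t_2$, and $(1-h/2)^{t-2t_2}\le\mathrm e^{-84L}\le\alpha=O(\eta)$. Thus $z^t=1+\beta_0+O(\eta^2)$. Substituting in (34), with $h=8\eta$, gives (9). $\square$
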